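\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[]{geometry}

\title[Classifiers below the simplex dimension]{On the symmetry of the penultimate layer of neural network classifiers below the simplex dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Hop}{\mathcal H_{\mathrm{op}}}
\newcommand{\Hrow}{\mathcal H_{\mathrm{row}}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
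\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\mar}{mar}
\allowdisplaybreaks

\begin{document}


\begin{abstract}
E and Wojtowytsch proved that in a norm-constrained toy model for neural network classifiers, the cross-entropy risk is minimal when the penultimate layer sends the $k$ classes to the vertices of a regular simplex. This requires a layer of width $m\geq k-1$. We find exact minimizers for narrower layers. In their model, with classes of equal weight, the simplex splits into $k-m$ orthogonal regular simplices whenever $k-m$ divides $k$ and the norm bound exceeds an explicit threshold. For $k=2m$, no threshold is needed.

If the rows of the last layer are normalized instead, we show that every sharp configuration and the $600$-cell minimize the risk for equal class weights and every norm bound. Examples are the regular polygons, the icosahedron and the minimal vectors of the $E_8$ and Leech lattices. For all $m\geq 2$ and $k\geq 3$, we prove that the softmax code problem and the Tammes problem have the same optimal value, and we characterize when they have the same solutions. In the absence of rattlers, this proves a conjecture of Jiang et al.
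\end{abstract}

\maketitle

\section{Introduction}

The experiments of Papyan, Han and Donoho \cite{PHD} revealed a rigid structure near the output of trained classifiers, now known as neural collapse. Write a network for the classes $C_1,\dots,C_k$ as
\begin{equation}
h(x)=Af(x)+b,
\end{equation}
where $f:\R^d\to\R^m$ is the output of the penultimate layer, $b\in\R^k$, and $A$ is a matrix with rows $a_1,\dots,a_k\in\R^m$. After long training with cross-entropy loss, three properties hold approximately.
\begin{itemize}
\item \emph{Collapse:} $f$ takes a single value on each class.
\item \emph{Symmetry:} these values are the vertices of a regular simplex.
\item \emph{Self-duality:} after centering, the value on $C_i$ is proportional to $a_i$.
\end{itemize}

E and Wojtowytsch \cite[Corollary 4.2]{EW} derived this geometry for risk minimizers in a toy model where $f$ is any measurable function with $\|f\|\leq R$, the operator norm of $A$ is at most $1$, and $b=0$. Lu and Steinerberger \cite{LS} obtained it when the rows of $A$ and the features are unit vectors. Related models are treated in \cite{MPP,FHLS,Zhu}. All of these simplex theorems need $m\geq k-1$, since the simplex does not fit into a smaller space.

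Much less is known when $m<k-1$, and most of it concerns normalized rows in the limit $R\to\infty$. Jiang et al.\ \cite{Jiang} showed that the rows then approach a \emph{softmax code}, which maximizes the least distance of a point from the convex hull of the others. They conjectured that softmax codes are the solutions of the Tammes problem, which asks to maximize the least distance between two points. They proved this for $m=2$ and for $k\leq m+1$. Alcala et al.\ \cite{Alcala} added the range $m+2\leq k\leq 2m$. For finite $R$ in this range, they also compared the risks of softmax codes with each other under the assumption of self-duality. Planar configurations are studied in \cite{GKT,TGZ}, where a form of self-duality is assumed as well, and the limit $k\to\infty$ in \cite{LS}. To our knowledge, no global minimizer of the risk has been identified at finite $R$ for any $2\leq m<k-1$.

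We prove the following.

\begin{enumerate}
\item \emph{The model of \cite{EW} below the simplex dimension} (Theorem \ref{theorem operator}). Let the classes have equal weight and let $n=k-m\geq1$ divide $k$. If $R$ exceeds an explicit threshold, all minimizers are collapsed and self-dual, and the classes form $n$ congruent regular simplices in mutually orthogonal subspaces. For $n=1$, this is the simplex of \cite{EW}. For $k=2m$, it is the cross-polytope. In these two cases, every $R>0$ is allowed.

\item \emph{Self-duality for all parameters} (Theorem \ref{theorem duality}). If the rows of $A$ are unit vectors and the bias is free, all minimizers are collapsed and self-dual. This holds for all $m,k\geq 2$, all $R>0$ and all class weights.

\item \emph{Exact minimizers for normalized rows} (Theorem \ref{theorem universal}). For classes of equal weight, every sharp configuration in the sense of \cite{CK} and the $600$-cell minimize the risk for every $R>0$, with or without bias. The simplex is the first example. Others are the regular $k$-gon in $\R^2$ and the $196560$ minimal vectors of the Leech lattice in $\R^{24}$.

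\item \emph{Softmax codes} (Theorem \ref{theorem tammes}). For all $m\geq2$ and $k\geq3$, every solution of the Tammes problem is a softmax code. The converse holds if and only if no solution of the Tammes problem contains two points which touch each other and nothing else. In particular, the conjecture of \cite{Jiang} is true under the no-rattler hypothesis of \cite[Theorem 3.7]{Jiang}.
\end{enumerate}

The first result rests on a dual certificate which is built from the range of $A$. The other three rest on an inequality (Lemma \ref{lemma midpoint}) which replaces a row and a feature by a single point on the sphere.

Several questions remain open. Can the threshold in the first result be removed, and what happens if $k-m$ does not divide $k$? Does the second result hold without bias? Is there any pair $(m,k)$ for which the exception in the fourth result occurs? We also stress that all results concern global minimizers and make no claim about training dynamics.

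Section \ref{section preliminaries} introduces the two hypothesis classes, which are studied in Sections \ref{section operator} and \ref{section rows} respectively. Section \ref{section margin} treats the limit $R\to\infty$. All proofs are collected in the appendix.

\subsection{Notation}
Vectors carry the Euclidean norm, $\|A\|$ is the associated operator norm and $\|A\|_F$ is the Frobenius norm. The unit sphere and the closed unit ball of $\R^m$ are $\Sph$ and $\Ball$. We write $e_1,\dots,e_k$ for the standard basis of $\R^k$ and $\one=(1,\dots,1)$. A matrix is identified with the tuple of its rows, and a classifier with the triple $(A,f,b)$.

\section{Preliminaries}\label{section preliminaries}

\subsection{Set-up}
Let $\P$ be a probability measure on $\R^d$ and let $C_1,\dots,C_k$, $k\geq 2$, be a measurable partition of $\R^d$ with weights $p_i=\P(C_i)>0$. Empirical measures are allowed. The cross-entropy risk is
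\[
\Risk(h)=\sum_{i=1}^k\int_{C_i}\Phi_i\big(h(x)\big)\,\P(\dd x),\qquad \Phi_i(z)=\log\Big(\sum_{j=1}^k e^{z_j}\Big)-z_i .
\]
For $R>0$ we consider the hypothesis classes
\begin{align*}
\Hop&=\big\{Af+b\;:\;\|A\|\leq 1,\ \ \|f\|\leq R\ \ \P\text{-a.e.},\ \ b\in\R^k\big\},\\
\Hrow&=\big\{Af+b\;:\;A\in\Sph^k,\ \ \|f\|\leq R\ \ \P\text{-a.e.},\ \ b\in\R^k\big\},
\end{align*}
where $f:\R^d\to\R^m$ is measurable. The class in \cite[Corollary 4.2]{EW} is the part of $\Hop$ with $b=0$. The class in \cite{Jiang,Alcala}, at temperature $1/R$, is the part of $\Hrow$ with $b=0$ and $\|f\|=R$. Adding a multiple of $\one$ to $b$ does not change the risk.

\subsection{Two entropy inequalities}
The functions $\Phi_i$ are convex, and the Gibbs variational principle describes their supporting hyperplanes. Set $\psi(w)=w\log w$.

\begin{lemma}\label{lemma gibbs}
If $w\in(0,\infty)^k$ and $N=\sum_jw_j$, then
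\[
\Phi_i(z)\geq\log N-\frac1N\sum_{j=1}^k\psi(w_j)-\frac1N\ip{Ne_i-w}{z},
\]
with equality if and only if $z_j-\log w_j$ does not depend on $j$.
\end{lemma}

We will bound $\psi$ from above by a parabola.

\begin{lemma}\label{lemma parabola}
Let $0<\omega<1$ and $\kappa=\omega+\psi(1-\omega)$. Then $0<\kappa\leq\omega^2$ and
\[
\psi(w+\omega t)\leq\psi(w)+\psi'(w)\,\omega t+\kappa t^2\qquad\text{for all }w\geq1,\ t\geq-1 .
\]
For $w=1$, equality holds if and only if $t\in\{-1,0\}$.
\end{lemma}

\section{Penultimate layer geometry: bounded operator norm}\label{section operator}

In this section, $1\leq m\leq k-1$ and $p_i=1/k$ for all $i$.

\subsection{A lower bound for the risk}
The range of $A$ is contained in $U+\R\one$ for some $m$-dimensional subspace $U\subseteq\one^\perp$. Let $P$ be the orthogonal projection onto $U$ and $Q=I-P$. The following bound depends on the classifier only through $P$.

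\begin{lemma}\label{lemma certificate}
Let $W$ be a symmetric $k\times k$ matrix with positive entries whose rows all sum to $N$, and let $L=NI-W$. Then every $h\in\Hop$ satisfies
\[
kN\big(\log N-\Risk(h)\big)\leq\sum_{i,j=1}^k\psi(W_{ij})+R\sum_{i=1}^k\|PLe_i\| .
\]
If equality holds, then for almost every $x\in C_i$ we have $\ip{PLe_i}{Af(x)}=R\,\|PLe_i\|$, and $h_j(x)-\log W_{ij}$ does not depend on $j$.
\end{lemma}

Linearizing the loss is a standard step in proofs of simplex symmetry \cite{LS,FHLS,Zhu}, where all incorrect labels receive the same weight. Such a choice cannot detect the rank of $A$, so we let $W$ depend on $Q$. Passing from $P$ to $Q$ is a form of Gale duality, which was applied to packing and energy problems in \cite{BC,GP}.

\subsection{Orthogonal simplex configuration}

\begin{theorem}\label{theorem operator}
Let $k=ns$ and $m=k-n$ with integers $n\geq1$, $s\geq2$, and set $\rho=\sqrt{m/k}$. Assume that one of the following holds:
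\begin{enumerate}
\item[(a)] $n=1$ or $s=2$, and $R>0$;
\item[(b)] $n\geq3$ and $R\geq2k$;
\item[(c)] $n=2$ and $R\geq3k^2$.
\end{enumerate}
Then
\begin{equation}\label{eq operator minimum}
\min_{\Hop}\Risk=\log\Big(1+(k-s)\,e^{-\rho R}+(s-1)\,e^{-R/\rho}\Big).
\end{equation}
A classifier is a minimizer if and only if $b\in\R\one$, $f=(R/\rho)\,a_i$ almost everywhere on $C_i$ for each $i$, and the labels can be divided into $n$ groups of size $s$ such that
\begin{equation}\label{eq gram}
\ip{a_i}{a_j}=\begin{cases}1-1/s&\text{if }i=j,\\-1/s&\text{if $i\neq j$ are in the same group},\\0&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}

By \eqref{eq gram}, each group forms a regular simplex centered at the origin, and different groups span orthogonal subspaces. Moreover, $AA^T$ is a projection of rank $m$, so $A$ is an isometric embedding. Since $b=0$ is optimal, the theorem also determines the minimizers in the hypothesis class of \cite{EW}.

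\begin{remark}\label{remark frobenius}
For $s=2$, the configuration is the cross-polytope. It remains a minimizer under the weaker constraints $\|A\|_F^2\leq m$ and $\|f\|_{L^2(\P)}\leq R$, which are of the type used in \cite{FHLS}. This is shown at the end of Section \ref{appendix operator}.
\end{remark}

\begin{remark}
Orthogonal simplices of equal size are among the high-entropy codes of \cite{Alcala}. For normalized rows, it is shown there that high-entropy codes are the best softmax codes when $R$ is small, while the union of a simplex and a cross-polytope is best when $R$ is large. For $m<k-1$, the geometry therefore depends on how $A$ is constrained.
\end{remark}

\section{Penultimate layer geometry: normalized rows}\label{section rows}

From now on, $m\geq2$ is arbitrary.

\subsection{Collapse and self-duality}
For a row $a\in\Sph$ and a rescaled feature $y\in\Ball$, we move $y$ in direction $a$ to the last point of $\Ball$ on that ray, and then take the spherical midpoint with $a$:
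\begin{equation}\label{eq midpoint}
\mu=\sqrt{1-\|y\|^2+\ip ay^2}-\ip ay,\qquad\tilde y=y+\mu a,\qquad v(a,y)=\frac{a+\tilde y}{\|a+\tilde y\|}.
\end{equation}
We have $\mu\geq0$, $\|\tilde y\|=1$ and $\ip a{\tilde y}\geq0$. Hence $v:\Sph\times\Ball\to\Sph$ is well defined and continuous, and $v(a,a)=a$.

\begin{lemma}\label{lemma midpoint}
Let $a,a'\in\Sph$, $y,y'\in\Ball$, $v=v(a,y)$ and $v'=v(a',y')$. Then
\[
\ip{a-a'}{y-y'}\leq\|v-v'\|^2 .
\]
If equality holds and $v\neq v'$, then $a=y=v$ and $a'=y'=v'$.
\end{lemma}

The left hand side is the sum of the margins by which two classes are separated from each other. The proof starts from the change of variables $(a,y)\mapsto(a+y,a-y)$ which Minty \cite{Minty} used for monotone operators. The additional observation is that the midpoints can be pushed out to the sphere without violating the inequality.

The lemma reduces the risk to a weighted Gaussian energy. For $V=(v_1,\dots,v_k)\in\Sph^k$ and $c\in(0,\infty)^k$, set
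\[
g(t)=e^{-R(1-t)},\qquad\En(V,c)=\sum_{i,j=1}^kc_ic_j\,g(\ip{v_i}{v_j}),\qquad J(c)=\sum_{i=1}^kp_i\log\frac{p_i}{c_i^2}.
\]

\begin{theorem}\label{theorem duality}
For all $m,k\geq2$, $R>0$ and all class weights,
\begin{equation}\label{eq reduced}
\min_{\Hrow}\Risk=\min\big\{J(c)\;:\;V\in\Sph^k,\ c\in(0,\infty)^k,\ \En(V,c)\leq1\big\},
\end{equation}
and both minima are attained. A classifier is a minimizer if and only if there is an optimal pair $(V,c)$ such that
\[
a_i=v_i,\qquad f=Rv_i\ \text{ a.e.\ on }C_i,\qquad b_i-\log c_i\ \text{ does not depend on }i .
\]
\end{theorem}

For fixed $V$, the problem on the right of \eqref{eq reduced} is the variational form of symmetric matrix scaling in the sense of Sinkhorn \cite{Sinkhorn}. The class weights may affect the configuration and the bias, but they never destroy self-duality.

\subsection{Universally optimal configurations}
A finite set $X\subset\Sph$ is \emph{sharp} if $r$ inner products occur between its distinct points and every polynomial of degree at most $2r-1$ has the same mean over $X$ as over $\Sph$. We use the following result of Cohn and Kumar, specialized to the Gaussian potential.

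\begin{proposition}[{\cite[Theorem 1.2 and its proof in Sections 4--7]{CK}}]\label{proposition CK}
Let $X\subset\Sph$ be a sharp configuration or the vertex set of the $600$-cell, and let $k=|X|$.
\begin{enumerate}
\item There is a polynomial $q\leq g$ on $[-1,1]$ with the following properties. If $q_0$ is the mean of $q(\ip u\cdot)$ over $\Sph$ for $u\in\Sph$, then $q(\ip u{u'})-q_0$ is a positive semi-definite kernel on $\Sph$, and
\[
\sum_{u\neq u'\in X}g(\ip u{u'})=k^2q_0-k\,q(1).
\]
\item Every $k$-point subset of $\Sph$ for which this sum has the same value is again sharp (respectively a $600$-cell), with the same inner products as $X$. It is isometric to $X$ if $X$ appears in \cite[Table 1]{CK} above the last line.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{theorem universal}
Let $X$ and $k$ be as in Proposition \ref{proposition CK} and let $p_i=1/k$. Then for every $R>0$,
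\[
\min_{\Hrow}\Risk=\log N_X,\qquad\text{where}\quad N_X=\frac1k\sum_{u,u'\in X}e^{-R(1-\ip u{u'})}.
\]
A classifier is a minimizer if and only if $b\in\R\one$, $f=Ra_i$ almost everywhere on $C_i$ for each $i$, and the rows form a $k$-point set $X'$ with $N_{X'}=N_X$. In particular, the minimum is the same under the additional constraints $b=0$ and $\|f\|=R$.
\end{theorem}

Even if self-duality is assumed, this does not follow from the fact that $X$ minimizes the Gaussian energy. The risk is a mean of logarithms, so Jensen's inequality bounds it by the energy from above rather than from below. The weights $c_i$ absorb the logarithms, and the linear programming bound is robust enough to accommodate them. Linear programming bounds for codes with prescribed weights were developed in \cite{BBDHSS}.

\begin{corollary}
Let $p_i=1/k$ and $R>0$. In each of the following cases, the minimizer in $\Hrow$ is unique up to orthogonal maps of $\R^m$, permutations of the labels and constant shifts of the bias.
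\begin{center}
\begin{tabular}{ll}
$(m,k)$&configuration\\\hline
$k\leq m+1$&regular simplex\\
$(2,k)$&regular polygon\\
$(m,2m)$&cross-polytope\\
$(3,12)$, $(4,120)$&icosahedron, $600$-cell\\
$(8,240)$, $(7,56)$, $(6,27)$, $(5,16)$&$E_8$ roots and derived codes\\
$(24,196560)$, $(23,4600)$, $(22,891)$&Leech minimal vectors and derived codes\\
$(23,552)$, $(22,275)$, $(21,162)$, $(22,100)$&further codes from the Leech lattice
\end{tabular}
\end{center}
\end{corollary}

This is immediate from Theorem \ref{theorem universal} and Proposition \ref{proposition CK}(2). The first line recovers the simplex theorem of \cite{LS}.

\section{Maximum margin geometry: softmax codes and the Tammes problem}\label{section margin}

Let $m\geq2$ and $k\geq3$. For $A,V\in\Sph^k$ and $Y\in\Ball^k$, define
\begin{gather*}
\gamma(A,Y)=\min_{i\neq j}\ip{a_i-a_j}{y_i},\qquad\sep(V)=\gamma(V,V)=\frac12\min_{i\neq j}\|v_i-v_j\|^2,\\
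\mar(A)=\min_i\dist\big(a_i,\conv\{a_j:j\neq i\}\big)=\max_{Y\in\Ball^k}\gamma(A,Y).
\end{gather*}
The last identity holds since $\dist(a,K)=\max_{y\in\Ball}\min_{u\in K}\ip{a-u}y$ for compact convex $K$. Maximizers of $\mar$ are called \emph{softmax codes}, and we call maximizers of $\sep$ \emph{Tammes codes}. Let $\gamma^*=\max\sep$, so that $0<\gamma^*<2$. Two points of a Tammes code \emph{touch} if their squared distance is $2\gamma^*$. A \emph{rattler} is a point which touches no other point. An \emph{isolated pair} consists of two points which touch each other and no third point.

\begin{theorem}\label{theorem tammes}
For all $m\geq2$ and $k\geq3$, the following hold.
\begin{enumerate}
\item $\max\mar=\gamma^*$, and every Tammes code is a softmax code.
\item If $\gamma(A,Y)=\gamma^*$, then the points $v_i=v(a_i,y_i)$ form a Tammes code, and $a_i=y_i=v_i$ whenever $v_i$ is not a rattler.
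\item Every softmax code is a Tammes code if and only if no Tammes code contains an isolated pair. In particular, this is the case if no Tammes code has more than one rattler.
\end{enumerate}
\end{theorem}

Thus the largest margin is always attained by a self-dual classifier. As in \cite[Lemma 3.1]{Jiang}, the margin governs the risk for large $R$.

\begin{corollary}\label{corollary limit}
Let the class weights be arbitrary. For each $R$, let $A^Rf^R$ minimize the risk among the classifiers in $\Hrow$ with $b=0$, and let $Ry_i^R$ be the mean of $f^R$ over $C_i$. Then $\gamma(A^R,Y^R)=\gamma^*-O(1/R)$ as $R\to\infty$. For every accumulation point $(A,Y)$, there is a Tammes code which agrees with both $A$ and $Y$ except possibly at its rattlers.
\end{corollary}

\appendix

\section{Proofs}

\subsection{Proofs from Section \ref{section preliminaries}}

\begin{proof}[Proof of Lemma \ref{lemma gibbs}]
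Since the logarithm is strictly concave,
\[
\log\sum_j\frac{w_j}N\cdot\frac{Ne^{z_j}}{w_j}\geq\sum_j\frac{w_j}N\big(\log N+z_j-\log w_j\big),
\]
with equality exactly when $e^{z_j}/w_j$ is constant. Subtract $z_i$ from both sides.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma parabola}]
Taylor's formula gives
\[
\psi(w+\omega t)=\psi(w)+\psi'(w)\,\omega t+\omega^2t^2\int_0^1\frac{1-r}{w+r\omega t}\,\dd r .
\]
The integral is strictly decreasing in $w$ and in $t$, so it is largest at $(w,t)=(1,-1)$. At this point it lies in $(0,1]$, and the formula shows that it equals $\kappa/\omega^2$.
\end{proof}

\subsection{Proofs from Section \ref{section operator}}\label{appendix operator}

\begin{proof}[Proof of Lemma \ref{lemma certificate}]
For $x\in C_i$, apply Lemma \ref{lemma gibbs} with $w=We_i$ and $z=h(x)$. Integration yields
\begin{equation}\label{eq linearized}
kN\big(\log N-\Risk(h)\big)\leq\sum_{i,j}\psi(W_{ij})+k\sum_i\int_{C_i}\ip{Le_i}{Af+b}\,\dd\P .
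\end{equation}
The bias drops out since $\sum_iLe_i=L\one=0$ and the classes have equal weight. As $Le_i\perp\one$ and $Af\in U+\R\one$, we have $\ip{Le_i}{Af}=\ip{PLe_i}{Af}\leq R\,\|PLe_i\|$. Equality in the lemma requires equality almost everywhere in both estimates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem operator}]
{\bf Step 1. Reduction.} Note that $\rho^2=1-1/s$, and set
\[
\beta=R/\rho,\qquad D=e^{\rho R},\qquad\omega=1-e^{-\beta/s},\qquad B=k-\omega s>0,\qquad N=D+B-(1-\omega).
\]
Then $N=D+(k-s)+(s-1)(1-\omega)$, and the right hand side of \eqref{eq operator minimum} equals $\log(N/D)$. The classifiers described in the theorem belong to $\Hop$. Up to a constant, their output on $C_i$ consists of the entry $\rho R$ in position $i$, of $s-1$ entries $-\beta/s$, and of $k-s$ zeros. Hence their risk is $\log(N/D)$.

Now let $h\in\Hop$ be arbitrary. We have $Q\one=\one$ and $\sum_{i,j}Q_{ij}^2=\tr Q=n$. Since $\one$ is in the range of $Q$, also $Q_{ii}\geq1/k$. Therefore the vector $\eps$ with entries $\eps_i=Q_{ii}-1/s$ satisfies
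\begin{equation}\label{eq eps}
\sum_i\eps_i=0,\qquad 1-n\leq k\eps_i<k,\qquad\|Pe_i\|^2=\rho^2-\eps_i .
\end{equation}
For a matrix $W$ as in Lemma \ref{lemma certificate}, write $\Sigma_1=\sum_{i,j}\psi(W_{ij})$ and $\Sigma_2=\sum_i\|PLe_i\|$. Set
\[
\Sigma_1^*=k\big[\psi(D)+(s-1)\,\psi(1-\omega)\big],\qquad\Sigma_2^*=k\rho B .
\]
Because $(s-1)\log(1-\omega)=-\rho R=-\log D$, we have $\Sigma_1^*+R\Sigma_2^*=kN\log D$. By Lemma \ref{lemma certificate}, the bound $\Risk(h)\geq\log(N/D)$ follows once we find $W$ with row sums $N$ such that
\begin{equation}\label{eq goal}
\Sigma_1+R\,\Sigma_2\leq\Sigma_1^*+R\,\Sigma_2^* .
\end{equation}
We will also show that equality in \eqref{eq goal} implies, for all $i\neq j$,
\begin{equation}\label{eq rigidity}
Q_{ii}=\tfrac1s,\qquad Q_{ij}\in\{0,\tfrac1s\},\qquad W_{ii}=D,\qquad W_{ij}=1-\omega sQ_{ij},\qquad PLe_i=BPe_i .
\end{equation}
If $n=1$, then $Q=\one\one^T/k$. The choice $W_{ii}=D$, $W_{ij}=1-\omega$ then satisfies \eqref{eq rigidity} and gives equality in \eqref{eq goal}.

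\smallskip
{\bf Step 2. The case $s=2$.} The matrix $T=I-2Q$ is symmetric and orthogonal, with $T\one=-\one$ and $\tr T=0$. In particular $T_{ij}\geq-1$, $\sum_{i\neq j}T_{ij}=-k$ and $\sum_{i,j}T_{ij}^2=k$. Take
\[
W=\one\one^T+(D-1)I+\omega T .
\]
Its entries are positive and its row sums are $k+D-1-\omega=N$. We apply Lemma \ref{lemma parabola} with $w=D$ on the diagonal and $w=1$ elsewhere:
\[
\Sigma_1\leq k\psi(D)+\psi'(D)\,\omega\tr T-\omega k+\kappa k=\Sigma_1^* .
\]
Equality requires $T_{ij}\in\{-1,0\}$ for $i\neq j$. Furthermore, $PL=(N-D+1-\omega)P=BP$, so by concavity
\[
\Sigma_2=B\sum_i\sqrt{\rho^2-\eps_i}\leq\Sigma_2^*,
\]
with equality only if $\eps=0$. This proves \eqref{eq goal}, and equality implies \eqref{eq rigidity}.

\smallskip
{\bf Step 3. The certificate in cases (b) and (c).} Let $\eta=\omega s/2$, and for all $i,j$ let
\[
t_{ij}=\frac s2\,\|Qe_i-Qe_j\|^2-1=\frac s2(\eps_i+\eps_j)-sQ_{ij}.
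\]
Then $t_{ij}\geq-1$ and $t_{ii}=-1$. From $Q\one=\one$ and $\sum_i\eps_i=0$ we obtain
\begin{equation}\label{eq moments}
\sum_jt_{ij}=\frac{sk}2\,\eps_i-s,\qquad\sum_{i,j}t_{ij}^2=\frac{s^2k}2\,\|\eps\|^2+ks .
\end{equation}
Define
\[
W_{ij}=1+\omega t_{ij}\quad(i\neq j),\qquad W_{ii}=D-\eta k\eps_i .
\]
Since $R\geq2k$ and $\rho\geq1/2$, we have $D\geq e^k\geq k^2>\eta k\eps_i$, so all entries are positive. The columns are
\[
We_i=(1+\eta\eps_i)\one+\eta\eps-\omega s\,Qe_i+(D-1+\omega-\eta k\eps_i)\,e_i .
\]
Thus every column, and hence every row, sums to $N$, and
\begin{equation}\label{eq PL}
PLe_i=\lambda_iPe_i-\eta P\eps,\qquad\text{where }\lambda_i=B+\eta k\eps_i .
\end{equation}

\smallskip
{\bf Step 4. Estimating $\Sigma_1$.} By \eqref{eq moments},
\[
\sum_{i\neq j}t_{ij}=-k(s-1),\qquad\sum_{i\neq j}t_{ij}^2=k(s-1)+\frac{s^2k}2\|\eps\|^2 .
\]
Lemma \ref{lemma parabola} with $w=1$ and the bound $\kappa\leq\omega^2$ give
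\begin{equation}\label{eq off diagonal}
\sum_{i\neq j}\psi(W_{ij})\leq k(s-1)\,\psi(1-\omega)+2\eta^2k\,\|\eps\|^2 .
\end{equation}
For $r>-D$, the inequality $\log(1+r/D)\leq r/D$ yields $\psi(D+r)\leq\psi(D)+\psi'(D)r+r^2/D$. Hence $\sum_i\psi(W_{ii})\leq k\psi(D)+\eta^2k^2\|\eps\|^2/D$. As $D\geq k$, we conclude that
\begin{equation}\label{eq sigma one}
\Sigma_1\leq\Sigma_1^*+3\eta^2k\,\|\eps\|^2 .
\end{equation}

\smallskip
{\bf Step 5. Estimating $\Sigma_2$.} We have $B/\eta=2(n/\omega-1)\geq2(n-1)$. By \eqref{eq eps}, it follows that $\lambda_i/\eta\geq n-1$ for all $i$, and $\lambda_i/\eta\geq2(n-1)$ for at least one $i$. Consequently,
\[
G:=k-\sum_i\frac\eta{\lambda_i}\geq\begin{cases}k/2&\text{if }n\geq3,\\1/2&\text{if }n=2.\end{cases}
\]
By the AM--GM inequality, \eqref{eq eps} and \eqref{eq PL},
\[
\|PLe_i\|\leq\frac{\rho\lambda_i}2+\frac{\|PLe_i\|^2}{2\rho\lambda_i}=\rho\lambda_i+\frac1{2\rho}\Big[-\lambda_i\eps_i-2\eta\,(P\eps)_i+\frac{\eta^2}{\lambda_i}\|P\eps\|^2\Big].
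\]
We sum over $i$, using $\sum_i\lambda_i=kB$, $\sum_i\lambda_i\eps_i=\eta k\|\eps\|^2$, $P\eps\perp\one$ and $\|P\eps\|\leq\|\eps\|$. This gives $\Sigma_2\leq\Sigma_2^*-\frac{\eta G}{2\rho}\|\eps\|^2$. Together with \eqref{eq sigma one},
\[
\Sigma_1+R\,\Sigma_2\leq\Sigma_1^*+R\,\Sigma_2^*-\frac\eta2\,\big(\beta G-3\omega sk\big)\,\|\eps\|^2 .
\]
In case (b), $\beta G\geq k^2\geq3sk$. In case (c), $\beta G\geq3k^2/2=3sk$. Since $\omega<1$, the bracket is positive and \eqref{eq goal} follows. Equality forces $\eps=0$ and equality in \eqref{eq off diagonal}. By Lemma \ref{lemma parabola}, we then have $t_{ij}=-sQ_{ij}\in\{-1,0\}$, which gives \eqref{eq rigidity}.

\smallskip
{\bf Step 6. Minimizers.} We have proved \eqref{eq operator minimum}. If $h$ is a minimizer, then equality holds in Lemma \ref{lemma certificate} and in \eqref{eq goal}, so \eqref{eq rigidity} applies. The vectors $Qe_i$ have Gram matrix $Q$, so any two of them are equal or orthogonal. This divides the labels into groups, which have size $s$ because $Q\one=\one$. Thus $P_{ij}$ is the right hand side of \eqref{eq gram}, and $\log W_{ij}=\beta P_{ij}$ for all $i,j$.

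Since $\|Af\|\leq R$, the equality conditions of Lemma \ref{lemma certificate} yield first $Af=\beta Pe_i$ almost everywhere on $C_i$, and then $b\in\R\one$. The range of $A$ contains $U$ and has dimension at most $m$, so $PA=A$. From $\|Af\|=R\geq\|f\|$ and the positive semi-definiteness of $I-A^TA$, we deduce that
\[
f=A^TAf=\beta A^TPe_i=\beta a_i\qquad\text{a.e.\ on }C_i .
\]
Applying $A$ gives $AA^Te_i=Pe_i$, which is \eqref{eq gram}.
\end{proof}

To verify Remark \ref{remark frobenius}, take $W$ from Step 2. By the Cauchy--Schwarz inequality, the last term of \eqref{eq linearized} is
\[
kB\sum_i\int_{C_i}\ip{A^TPe_i}f\,\dd\P\leq\sqrt k\,B\,\|A\|_F\,\|f\|_{L^2(\P)}\leq R\,\Sigma_2^* .
\]
Since $\Sigma_1\leq\Sigma_1^*$, the lower bound \eqref{eq operator minimum} persists.

\subsection{Proofs from Section \ref{section rows}}

\begin{proof}[Proof of Lemma \ref{lemma midpoint}]
In the notation of \eqref{eq midpoint}, let $w=(a+\tilde y)/2$ and $u=(a-\tilde y)/2$. Then $w=\|w\|v$, $\|w\|^2+\|u\|^2=1$ and $\|w\|^2-\|u\|^2=\ip a{\tilde y}\geq0$. The same holds for the primed quantities. From
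\[
\big(\|w\|-\|w'\|\big)\big(\|w\|+\|w'\|\big)=-\big(\|u\|-\|u'\|\big)\big(\|u\|+\|u'\|\big)
\]
and $\|u\|+\|u'\|\leq\|w\|+\|w'\|$, we obtain $\big|\|w\|-\|w'\|\big|\leq\big|\|u\|-\|u'\|\big|\leq\|u-u'\|$. Therefore
\begin{align*}
\ip{a-a'}{y-y'}+(\mu+\mu')\big(1-\ip a{a'}\big)&=\ip{a-a'}{\tilde y-\tilde y'}\\
&=\|w-w'\|^2-\|u-u'\|^2\\
&=\|w\|\,\|w'\|\,\|v-v'\|^2+\big(\|w\|-\|w'\|\big)^2-\|u-u'\|^2\\
&\leq\|w\|\,\|w'\|\,\|v-v'\|^2 .
\end{align*}
The inequality follows since $\mu,\mu'\geq0$ and $\|w\|,\|w'\|\leq1$. If equality holds and $v\neq v'$, then $\|w\|=\|w'\|=1$, so that $a=\tilde y=v$ and $a'=\tilde y'=v'$. In particular $\ip a{a'}<1$, which forces $\mu=\mu'=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem duality}]
{\bf Step 1. The reduced problem.} The constraint $\En\leq1$ implies $c_i\leq1$, and under this bound $J(c)\to\infty$ if some $c_i\to0$. By compactness, the minimum $J^*$ on the right of \eqref{eq reduced} is attained. Every optimal pair satisfies $\En(V,c)=1$, since otherwise we could decrease $J$ by enlarging $c$. It follows that the points $v_i$ of an optimal pair do not all coincide, for moving one of them would give an optimal pair with $\En<1$.

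\smallskip
{\bf Step 2. Upper bound.} Let $\En(V,c)\leq1$. Choose $a_i=v_i$, $f=Rv_i$ on $C_i$ and $b_i=\log c_i$. The loss on $C_i$ is $\log\big(\sum_jg(\ip{v_i}{v_j})\,c_j/c_i\big)$, so Jensen's inequality gives
\[
\Risk(h)-J(c)=\sum_ip_i\log\Big(\frac{c_i}{p_i}\sum_jg(\ip{v_i}{v_j})\,c_j\Big)\leq\log\En(V,c)\leq0 .
\]

\smallskip
{\bf Step 3. Lower bound.} Given $h\in\Hrow$, let $Ry_i$ be the mean of $f$ over $C_i$, so that $y_i\in\Ball$. Define
\[
M_{ij}=R\ip{a_i-a_j}{y_i}+b_i-b_j,\qquad c_i=\Big(\frac{p_i}{\sum_je^{-M_{ij}}}\Big)^{1/2},\qquad v_i=v(a_i,y_i).
\]
As in \cite[Lemma 3.1]{EW}, convexity gives $\Risk(h)\geq\sum_ip_i\Phi_i(RAy_i+b)=J(c)$. By Lemma \ref{lemma midpoint},
\[
M_{ij}+M_{ji}=R\ip{a_i-a_j}{y_i-y_j}\leq2R\big(1-\ip{v_i}{v_j}\big).
\]
Applying the AM--GM inequality to the terms $(i,j)$ and $(j,i)$, we find
\begin{equation}\label{eq symmetrization}
1=\sum_ip_i=\sum_{i,j}c_i^2e^{-M_{ij}}\geq\sum_{i,j}c_ic_je^{-(M_{ij}+M_{ji})/2}\geq\En(V,c).
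\end{equation}
Hence $\Risk(h)\geq J^*$. With Step 2, this proves \eqref{eq reduced} and shows that the classifiers in the theorem are minimizers.

\smallskip
{\bf Step 4. Minimizers.} If $h$ is a minimizer, the pair $(V,c)$ from Step 3 is optimal. By Step 1, both inequalities in \eqref{eq symmetrization} are equalities, and for every $i$ there is $j$ with $v_j\neq v_i$. The equality case of Lemma \ref{lemma midpoint} gives $a_i=y_i=v_i$. The function $\ip f{v_i}\leq R$ has mean $R$ over $C_i$, so $f=Rv_i$ almost everywhere on $C_i$. Finally, equality in the AM--GM step means that $c_i^2e^{-M_{ij}}=c_j^2e^{-M_{ji}}$. Since now $M_{ij}-M_{ji}=2(b_i-b_j)$, we get $b_i-b_j=\log c_i-\log c_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem universal}]
Take $q$ from Proposition \ref{proposition CK}. As $g(1)=1$, we have $N_X=kq_0+1-q(1)$.

We first show that $q(1)<1$. Let $g_0$ be the mean of $g(\ip u\cdot)$ over $\Sph$. Then $g_0>q_0$, because $q\leq g$ and $g$ is not a polynomial. The kernel $g(\ip u{u'})$ is positive semi-definite since $g$ has positive Taylor coefficients. Testing it with the difference of the uniform probability measures on $X$ and on $\Sph$ gives $N_X/k\geq g_0$. Thus $1-q(1)=N_X-kq_0>0$.

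For any $V\in\Sph^k$ and $c\in(0,\infty)^k$, we now estimate
\begin{align*}
\En(V,c)&\geq\sum_{i,j}c_ic_j\,q(\ip{v_i}{v_j})+\big(1-q(1)\big)\sum_ic_i^2\\
&\geq\Big(q_0+\frac{1-q(1)}k\Big)\Big(\sum_ic_i\Big)^2\\
&\geq kN_X\prod_ic_i^{2/k}=N_X\,e^{-J(c)} .
\end{align*}
The first line uses $q\leq g$ for $i\neq j$. The second uses positive semi-definiteness and the Cauchy--Schwarz inequality, and the third uses the AM--GM inequality. Therefore $\En(V,c)\leq1$ implies $J(c)\geq\log N_X$. This value is attained if $c_i=(kN_X)^{-1/2}$ for all $i$ and $V$ enumerates a set $X'$ with $N_{X'}=N_X$, for example $X$ itself.

Conversely, an optimal pair gives equality in all three lines. Equality in the third line makes $c$ constant, so $c_i=(kN_X)^{-1/2}$. Equality in the first line makes the points $v_i$ distinct, because $q(1)<g(1)$. The identity $\En(V,c)=1$ then says that $X'=\{v_1,\dots,v_k\}$ satisfies $N_{X'}=N_X$. Theorem \ref{theorem duality} completes the proof.
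\end{proof}

\subsection{Proofs from Section \ref{section margin}}

\begin{proof}[Proof of Theorem \ref{theorem tammes}]
{\bf Step 1. Claims (1) and (2).} Let $A\in\Sph^k$, $Y\in\Ball^k$ and $v_i=v(a_i,y_i)$. For $i\neq j$, Lemma \ref{lemma midpoint} gives
\begin{equation}\label{eq margin chain}
2\gamma(A,Y)\leq\ip{a_i-a_j}{y_i}+\ip{a_j-a_i}{y_j}=\ip{a_i-a_j}{y_i-y_j}\leq\|v_i-v_j\|^2 .
\end{equation}
Hence $\gamma(A,Y)\leq\sep(V)\leq\gamma^*$, and so $\mar\leq\gamma^*$. Since also $\mar\geq\sep$, claim (1) follows. If $\gamma(A,Y)=\gamma^*$, then $V$ is a Tammes code. If moreover $v_i$ touches $v_j$, equality holds throughout \eqref{eq margin chain} and $v_i\neq v_j$. Lemma \ref{lemma midpoint} yields $a_i=y_i=v_i$, which proves (2).

\smallskip
{\bf Step 2. An isolated pair yields an additional softmax code.} Let $v_1,v_2$ be an isolated pair in a Tammes code $V$. Since $0<\gamma^*<2$, we can write
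\[
v_{1,2}=\cos\varphi\;u\pm\sin\varphi\;u'
\]
with $u,u'$ orthonormal, $0<\varphi<\pi/2$ and $\gamma^*=2\sin^2\varphi$. Choose $\varphi_1<\varphi<\varphi_2$ close to $\varphi$ with $\sin\varphi_1\sin\varphi_2=\sin^2\varphi$. Define $a_{1,2}$ and $y_{1,2}$ by the same formula with $\varphi_1$ and $\varphi_2$ respectively, and set $a_j=y_j=v_j$ for $j\geq3$. Then
\[
\ip{a_1-a_2}{y_1}=\ip{a_2-a_1}{y_2}=2\sin\varphi_1\sin\varphi_2=\gamma^* .
\]
The margins between an index in $\{1,2\}$ and an index $j\geq3$ exceed $\gamma^*$ for $(V,V)$, and by continuity they still do so for $(A,Y)$. Thus $A$ is a softmax code, although $\sep(A)\leq2\sin^2\varphi_1<\gamma^*$.

\smallskip
{\bf Step 3. An additional softmax code yields an isolated pair.} Let $A$ be a softmax code with $\sep(A)<\gamma^*$. Choose $Y$ with $\gamma(A,Y)=\gamma^*$, let $V$ be the Tammes code from (2), and let $K$ be the index set of its rattlers. For $i\in K$, the path
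\[
\zeta_i(\tau)=v\big(a_i,y_i(\tau)\big),\qquad y_i(\tau)=(1-\tau)y_i+\tau a_i,\qquad0\leq\tau\leq1,
\]
joins $v_i$ to $a_i$. We claim that
\begin{equation}\label{eq path}
\|\zeta_i(\tau)-v_j\|^2>2\gamma^*\qquad\text{for all }i\in K,\ j\notin K,\ \tau<1 .
\end{equation}
If $y_i=a_i$, the path is constant and \eqref{eq path} holds because $v_i$ is a rattler. Otherwise, recall that $a_j=y_j=v_j$. The inequality $\ip{a_i-v_j}{y_i(\tau)-v_j}\geq2\gamma^*$ holds at $\tau=0$ by \eqref{eq margin chain}. It holds at $\tau=1$ since $\|a_i-v_j\|^2=2\ip{a_j-a_i}{y_j}$, and hence for all $\tau\in[0,1]$ by linearity. Lemma \ref{lemma midpoint} now gives \eqref{eq path}, where equality is excluded because $\gamma^*>0$ and $y_i(\tau)\neq a_i$.

Since $\sep(A)<\gamma^*$, there is $\tau_0<1$ such that replacing $v_i$ by $\zeta_i(\tau_0)$ for all $i\in K$ gives a configuration with $\sep<\gamma^*$. Starting from $V$, move the points with index in $K$ along their paths from $\tau=0$ to $\tau=\tau_0$, one after the other. By \eqref{eq path}, there is a first moment at which two of these points have squared distance $2\gamma^*$. At that moment the configuration is a Tammes code. The moving point touches at least one other point, and each point it touches has no further contact. Since $\gamma^*<2$, none of these neighbors is antipodal to the moving point. We may therefore push all but one of them slightly away from it without creating new contacts. The result is a Tammes code with an isolated pair.

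Finally, pushing the two points of an isolated pair slightly apart produces a Tammes code with at least two rattlers. This proves the last sentence of (3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary limit}]
Replacing $f$ by its class means does not increase the risk, so minimizers exist by compactness. Convexity and comparison with the self-dual classifier of a Tammes code give
\[
\big(\min_ip_i\big)\log\Big(1+e^{-R\,\gamma(A^R,Y^R)}\Big)\leq\Risk(A^Rf^R)\leq(k-1)\,e^{-R\gamma^*}.
\]
For large $R$, it follows that $e^{-R\gamma(A^R,Y^R)}\leq Ce^{-R\gamma^*}$ with $C=2(k-1)/\min_ip_i$. Together with Theorem \ref{theorem tammes}(1), this shows that $\gamma^*-(\log C)/R\leq\gamma(A^R,Y^R)\leq\gamma^*$. Every accumulation point therefore satisfies $\gamma(A,Y)=\gamma^*$, and Theorem \ref{theorem tammes}(2) applies.
\end{proof}

\end{document}
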